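\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem,parskip,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\Mid}{mid}
\setlist[enumerate]{label=\textit{(\roman*)}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The Canonical Central Path for Quadratic Cone Programs\\ without Regularity Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cummins, Santamaria and O'Donoghue recently defined a canonical central path for the homogeneous embedding of a quadratic cone program. They showed that its limit points resolve the program when a KKT point or a strong infeasibility certificate exists. We analyze this path for all programs, including weakly infeasible ones and those with a duality gap or an unattained optimum. For every cone and barrier, we bound the homogenizing variable $\tau_\mu$ from both sides by a quantity that does not involve the barrier, and we identify all orders of decay that occur. For hyperbolicity cones of degree $r$ and their duals, which include the symmetric cones of rank $r$, we prove that $\tau_\mu$ has exact order $\mu^\alpha$ and give the complete list of possible exponents $\alpha$. In particular, every such program left open by the earlier theorem has $2^{-r}\le\alpha\le1-2^{-r}$, and both bounds are attained. With the standard barrier of such a cone, the whole path converges for all data, and its worst-case rate is exactly $\mu^{2^{-r}}$. With an arbitrary self-concordant barrier, it can fail to converge even for a linear program.
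\end{abstract}

\section{Introduction}

We study the quadratic cone program (QCP)
\begin{equation}\label{eq:primal}
p^\star\coloneqq\inf\bigl\{\tfrac12x^\top Px+c^\top x \;:\; Ax+s=b,\ s\in\K\bigr\}
\end{equation}
together with its dual
\begin{equation}\label{eq:dual}
d^\star\coloneqq\sup\bigl\{-\tfrac12\xi^\top P\xi-b^\top y \;:\; P\xi+A^\top y+c=0,\ y\in\K^*\bigr\}.
\end{equation}
Here $A\in\R^{m\times n}$ and $P\succeq0$. The cone $\K$ is the product of a zero cone, which encodes any equality constraints, and a proper cone with a barrier of parameter $\nu$. We assume nothing about feasibility, attainment or the duality gap.

The homogeneous embedding of this pair \cite{AY,OD} adds two scalars $\tau$ and $\kappa$. A solution with $\tau>0$ gives a Karush--Kuhn--Tucker (KKT) point, and a solution with $\kappa>0$ gives a certificate of strong infeasibility. Cummins, Santamaria and O'Donoghue \cite{CSO} introduced a \emph{canonical} central path for the embedding, along which $\tau_\mu\kappa_\mu=\mu$. Their theorem on limiting solutions \cite[Theorem~4.7]{CSO} keeps $\tau_\mu$ away from zero when a KKT point exists, and keeps $\kappa_\mu$ away from zero when a certificate exists.

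Two questions remain. First, over a nonpolyhedral cone a program may have neither a KKT point nor a certificate. We call such a program \emph{irregular}. Every limit point then has $\tau=\kappa=0$, so the information in the path lies in how these variables vanish. Second, the theorem concerns limit points, and does not say whether the path converges or how fast. We answer both questions.

\begin{itemize}
\item For every cone, barrier and $\mu>0$, we determine $\tau_\mu$ to within a factor $4(\nu+1)$ in terms of the KKT points of nearby programs (Theorem~\ref{thm:twosided}). We also characterize the functions that occur as the order of $\tau_\mu$ (Theorem~\ref{thm:orders}).

\item For hyperbolicity cones of degree $r$ and their duals, with any barrier, $\tau_\mu$ has exact order $\mu^\alpha$. The possible exponents form an explicit finite set $\mathcal A_r$, and each of them is attained over the cone of $r\times r$ positive semidefinite matrices (Theorem~\ref{thm:exponents}). Irregular programs satisfy the sharp bounds $2^{-r}\le\alpha\le1-2^{-r}$.

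\item For the standard barriers of these cones, and for all data, the path is analytic at zero in $\mu^{1/q}$ for some $q\le2^r$. It therefore converges at rate $O(\mu^{2^{-r}})$, and this rate is attained (Theorem~\ref{thm:analytic}). Some restriction on the barrier is necessary (Proposition~\ref{prop:diverge}).

\item Over the same cones we obtain the exact growth rate of approximate solutions of an irregular program, a rate of convergence to an unattained optimal value, and an exact certificate for every infeasible conic system from the expansion of a single path (Corollary~\ref{cor:irregular}).
\end{itemize}

\paragraph{Structure:} Section~\ref{sec:prelim} collects background. Section~\ref{sec:path} recalls the canonical path and proves a comparison inequality. Section~\ref{sec:general} treats arbitrary cones and Section~\ref{sec:hyp} treats hyperbolic ones. The longer proofs are in Appendix~\ref{app:proofs}.

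\paragraph{Notation:} Tuples are stacked column vectors, $\|\cdot\|$ is the Euclidean norm, $e_w$ is a coordinate vector, and $\mathbf 1$ is the vector of ones. The cone $\mathbb S^r_+$ of positive semidefinite matrices carries the trace inner product. Unless stated otherwise, asymptotic notation refers to $\mu\downarrow0$, and its constants may depend on the data and the barrier. We write $\varphi\asymp\psi$ if $\varphi=O(\psi)$ and $\psi=O(\varphi)$.

\subsection{Related work}

\paragraph{Irregular Programs:}
For linear objectives, the standard self-dual embedding of an irregular program was studied by Luo, Sturm and Zhang \cite{LSZ} and by de Klerk, Roos and Terlaky \cite{dKRT}, who drew conclusions from the ratio $\kappa/\tau$ and from the objective values. Tsuchiya et al.\ \cite{TLMO} showed that certain infeasible interior-point methods for semidefinite programs approach a value between $d^\star$ and $p^\star$. Proposition~\ref{prop:values} is the analogue of these results for the canonical path. Freund \cite{Freund} related the standard embedding to the sizes of near-optimal solutions, and Theorem~\ref{thm:twosided} is in that spirit. To our knowledge, the possible orders of $\tau$ have not been classified for any of these embeddings. Permenter, Friberg and Andersen \cite{PFA} resolve irregular programs by solving a sequence of embeddings. The infeasibility certificates that we extract are those of Liu and Pataki \cite{LP}.

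\paragraph{Limits of Central Paths:}
The classical central path of a strictly feasible semidefinite program is analytic at $\mu=0$ under strict complementarity \cite{Halicka}. Degenerate cases were treated in \cite{SW,CFM}, and weighted paths in \cite{MST}. For $r\times r$ matrices and $m$ constraints, Basu and Mohammad-Nezhad proved a rate $O(\mu^{1/\gamma})$ with $\gamma=2^{O(m+r^2)}$ \cite{BM1}, and analyticity in $\mu^{1/q}$ with $q=2^{O(m^2+r^2m+r^4)}$ \cite{BM2}. We follow them in using Puiseux series. The classical path does not exist for infeasible or irregular programs, which are our main concern. Bolte and Pauwels \cite{BP} constructed a nonconvergent path for a Legendre function.

\paragraph{Midpoints and Newton Polytopes:}
Definition~\ref{def:admissible} is a variant of Reznick's mediated sets, and our examples use his decomposition of arithmetic--geometric forms into binomial squares \cite{Reznick}. The extreme examples are versions of the repeated squaring in \cite{Sturm}. Midpoint relations among exponents also appear in tropical spectrahedra \cite{AGS}. Our analysis of the edges of a Newton polytope adapts an argument known for stable polynomials \cite{COSW,RVY}. Bounding denominators through a Markov chain is a known technique (see \cite{Skomra}), and the halving construction in Proposition~\ref{prop:set} comes from second-order cone representations of power cones \cite{MVYK}.

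\section{Preliminaries}\label{sec:prelim}

\subsection{Solutions and certificates}

A \emph{KKT point} is a triple $(x,y,s)$ with
\begin{equation}\label{eq:kkt}
Px+A^\top y+c=0,\quad Ax+s=b,\quad s\in\K,\quad y\in\K^*,\quad s^\top y=0.
\end{equation}
The certificates of strong primal and dual infeasibility form the sets
\[
\mathcal P\coloneqq\{y\in\K^*:A^\top y=0,\ b^\top y<0\},\qquad
\mathcal D\coloneqq\{x:Px=0,\ -Ax\in\K,\ c^\top x<0\}.
\]
A program is irregular if \eqref{eq:kkt} has no solution and both sets are empty.

\subsection{Barriers and hyperbolic polynomials}\label{sec:hypfacts}

By a \emph{barrier} we mean a logarithmically homogeneous self-concordant barrier $f$ of parameter $\nu$ for the proper factor of $\K$ \cite{NN}. Its conjugate $f^*(y)=\sup_s\{-y^\top s-f(s)\}$ is such a barrier for the dual cone. On the proper factor, $s=-\mu\nabla f^*(y)$ is equivalent to $y=-\mu\nabla f(s)$. We take $f^*$ to be constant in the equality multipliers.

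A real homogeneous polynomial $h$ of degree $r\ge1$ is \emph{hyperbolic} in the direction $e$ if $h(e)>0$ and $\lambda\mapsto h(\lambda e-\xi)$ has only real roots for every real $\xi$. Let $\Lambda$ be the connected component of $\{h\ne0\}$ containing $e$. Its closure $\bar\Lambda$ is the \emph{hyperbolicity cone}. We use the following facts \cite{Garding,Guler}.

The cone $\Lambda$ is convex, and $h$ is hyperbolic in every direction $y\in\Lambda$. In particular $h(\xi+\mathrm iy)\neq0$ for real $\xi$. The roots $\lambda_1,\dots,\lambda_r$ of $h(\lambda y-\xi)$ are the \emph{eigenvalues} of $\xi$ relative to $y$, and they are all nonnegative exactly when $\xi\in\bar\Lambda$. With $F=-\log h$,
\begin{equation}\label{eq:eigs}
\frac{h(\xi)}{h(y)}=\prod_i\lambda_i,\qquad
-\nabla F(y)^\top\xi=\sum_i\lambda_i,\qquad
\|\xi\|_y^2\coloneqq\xi^\top\nabla^2F(y)\xi=\sum_i\lambda_i^2 .
\end{equation}
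Since $\max_i|\lambda_i|=\min\{t:ty\pm\xi\in\bar\Lambda\}$, for $y,y'\in\Lambda$ and $C>0$ we have
\begin{equation}\label{eq:normorder}
Cy'-y\in\bar\Lambda\quad\Longrightarrow\quad\|\cdot\|_{y'}\le C\sqrt r\,\|\cdot\|_y .
\end{equation}
If $\bar\Lambda$ is pointed, then $F$ is a barrier of parameter $r$. In that case $\varepsilon=\|y'-y\|_y<1$ implies $y'\in\Lambda$ and
\begin{equation}\label{eq:sc}
(1-\varepsilon)^2\nabla^2F(y)\preceq\nabla^2F(y')\preceq(1-\varepsilon)^{-2}\nabla^2F(y).
\end{equation}

\subsection{Puiseux series}

A \emph{Puiseux series} is a series $\xi(\mu)=\sum_a\mu^a\xi_{[a]}$ that converges absolutely for small $\mu>0$, and whose exponents are rationals that are bounded below and have a common denominator. We put $\xi_{[a]}=0$ for absent exponents. The \emph{order} is the least exponent present. Every semialgebraic function of $\mu>0$ is a Puiseux series near zero \cite{BPR}, and scalar Puiseux series form a field. A subseries of a scalar series $\xi$ is $O(|\xi|)$.

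For $\Gamma=\frac1q\mathbb Z$ we write $\xi=\xi^\Gamma+\xi^\circ$, where $\xi^\Gamma$ collects the terms with exponents in $\Gamma$. A rational function of $\xi^\Gamma$ has all its exponents in $\Gamma$. Multiplication by such a series commutes with this splitting.

\section{Central path}\label{sec:path}

Write $u=(x,y,\tau)$ and $v=(0,s,\kappa)$. For $\tau>0$ the embedding operator is
\[
Q(u)\coloneqq\bigl(Px+A^\top y+c\tau,\ \ -Ax+b\tau,\ \ -c^\top x-b^\top y-x^\top Px/\tau\bigr).
\]
It is monotone and satisfies $u^\top Q(u)=0$ \cite{OD}. The canonical path of \cite{CSO} is defined for $\mu>0$ by
\begin{equation}\label{eq:path}
Q(u_\mu)+\mu u_\mu=v_\mu,\qquad s_\mu=-\mu\nabla f^*(y_\mu),\qquad \tau_\mu\kappa_\mu=\mu,
\end{equation}
with $y_\mu\in\operatorname{int}\K^*$ and $\tau_\mu>0$. Put $R\coloneqq\sqrt{\nu+1}$. The next statement gathers what we use from that paper. Its proofs there do not use strong duality.

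\begin{theorem}[{\cite[Lemma 3.2 and Section 4]{CSO}}]\label{thm:cso}
For all data, \eqref{eq:path} has a unique solution. It is continuous in $\mu$, satisfies $\|u_\mu\|=R$, and has $v_\mu$ bounded as $\mu\downarrow0$. A limit point with $\tau>0$ yields a KKT point, and one with $\kappa>0$ yields an element of $\mathcal P$ or $\mathcal D$. Moreover, for a KKT point $(x,y,s)$, for $y\in\mathcal P$, and for $x\in\mathcal D$, respectively,
\begin{equation}\label{eq:cso}
\tau_\mu\ge\frac1{R\sqrt{1+\|x\|^2+\|y\|^2}},\qquad
\tau_\mu\le\frac{\mu R\|y\|}{-b^\top y},\qquad
\tau_\mu\le\frac{\mu R\|x\|}{-c^\top x}.
\end{equation}
\end{theorem}

The bounds \eqref{eq:cso} come from comparing the path with an exact solution of the embedding. We need the same comparison for points that solve it only approximately.

\begin{lemma}[Comparison]\label{lem:compare}
Let $u'=(x',y',\tau')$ and $v'=(0,s',\kappa')$, where $y'\in\K^*$, $s'\in\K$, $\tau'>0$ and $\kappa'\in\R$. Then
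\begin{equation}\label{eq:compare}
y_\mu^\top s'+s_\mu^\top y'+\tau_\mu\kappa'+\kappa_\mu\tau'\le R\,\|\mu u'+v'-Q(u')\|,
\end{equation}
and the first two terms are nonnegative. In particular, if such points are given for all small $\mu$, with $u'=O(1)$, $Q(u')-v'=O(\mu)$, $\kappa'>0$ and $\tau'\kappa'\asymp\mu$, then $\tau_\mu\asymp\tau'$.
\end{lemma}

\begin{proof}
Monotonicity and $u^\top Q(u)=0$ give $u_\mu^\top Q(u')+Q(u_\mu)^\top u'\le0$. Substituting $Q(u_\mu)=v_\mu-\mu u_\mu$ yields
\[
u_\mu^\top v'+v_\mu^\top u'\le u_\mu^\top\bigl(\mu u'+v'-Q(u')\bigr),
\]
and Cauchy--Schwarz gives \eqref{eq:compare}. Under the further hypotheses, both $\tau_\mu\kappa'$ and $\mu\tau'/\tau_\mu$ are $O(\mu)$, which proves the last claim.
\end{proof}

\section{Limiting behavior for general cones}\label{sec:general}

\subsection{Two-sided bounds}

An irregular program has no KKT point, but nearby programs do. We weigh the size of such a point against the size of the perturbation by setting
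\begin{equation}\label{eq:omega}
\omega(\mu)\coloneqq\inf\Bigl\{\sqrt{1+\|x\|^2+\|y\|^2}+\frac{\|\Delta\|}{\mu}\Bigr\}.
\end{equation}
The infimum runs over all $\Delta=(\Delta c,\Delta b)$ and all KKT points $(x,y,s)$ for the data $(P,A,b+\Delta b,c+\Delta c)$. The function $\omega$ does not depend on the barrier.

\begin{theorem}[Two-sided bound]\label{thm:twosided}
For every QCP, every barrier and every $\mu>0$,
\[
\frac1{R\,\omega(\mu)}\le\tau_\mu\le\frac{4R}{\omega(\mu)} .
\]
\end{theorem}

\begin{proof}
For the lower bound, take a candidate in \eqref{eq:omega} with value $W$. Put $z=(x,y)$ and $\theta=z^\top\Delta/\mu$. The points $u'=(z,1)$ and $v'=(0,s,z^\top\Delta)$ satisfy $v'-Q(u')=(\Delta,0)$. Dividing \eqref{eq:compare} by $\mu$ gives
\[
\frac1{\tau_\mu}+\theta\tau_\mu\le R\,\|(z+\Delta/\mu,1)\|.
\]
If $\theta\ge0$, the triangle inequality gives $1/\tau_\mu\le RW$. If $\theta<0$, the right-hand side is at most $R\sqrt{W^2+2\theta}\le RW+R\theta/W$, so
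\[
1/\tau_\mu\le RW+\theta\,(R/W-\tau_\mu).
\]
Then either $\tau_\mu\le R/W$ and hence $1/\tau_\mu\le RW$, or $\tau_\mu>R/W\ge1/(RW)$.

For the upper bound, consider \eqref{eq:kkt} with $c$ replaced by $c+\mu x$ and $b$ by $b+\mu y$. This is a strongly monotone affine complementarity problem, so it has a solution $(x,y,s)$ \cite[Theorem~2.3.3]{FP}. It is a candidate in \eqref{eq:omega} with $\Delta=\mu(x,y)$, so $u'=(x,y,1)$ satisfies $\omega(\mu)\le2\|u'\|$. Also $v'\coloneqq Q(u')+\mu u'=(0,s,\mu\|u'\|^2)$. Now \eqref{eq:compare} gives $\tau_\mu\mu\|u'\|^2\le2\mu R\|u'\|$, and so $\tau_\mu\le2R/\|u'\|\le4R/\omega(\mu)$.
\end{proof}

Taking $\Delta=0$ gives the first bound in \eqref{eq:cso}. If $y\in\mathcal P$, every candidate has $(b+\Delta b)^\top y\ge0$, so $\omega(\mu)\ge-b^\top y/(\mu\|y\|)$. This gives the second bound up to the factor $4$, and the third follows in the same way. Theorem~\ref{thm:twosided} also applies when none of the three bounds does, and it leads to a description of all possible orders of $\tau_\mu$.

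\begin{theorem}[Orders over general cones]\label{thm:orders}
Call $\psi:(0,1]\to\R_{>0}$ a \emph{profile} if $\psi(\mu)$ and $\mu/\psi(\mu)$ are both nondecreasing.
\begin{enumerate}
\item Every QCP has a profile $\psi$ such that $\tau_\mu\asymp\psi(\mu)$ for every barrier.
\item Every profile arises in this way from a program with $P=0$ over a proper cone in $\R^3$.
\end{enumerate}
\end{theorem}

\begin{proof}
For \textit{(i)}, take $\psi=1/\omega$. For \textit{(ii)}, scale so that $\psi(1)=1$. Then $\psi\le1$ and $\mu/\psi\le1$. Define
\[
y'(\mu)=(1,\psi(\mu),\mu),\qquad s'(\mu)=(\mu,-\mu/\psi(\mu),1).
\]
Let $\K$ be the closed convex cone generated by $e_1,e_2,e_3$ and all $s'(\mu)$. It is proper, because these generators are bounded and have inner product at least $1$ with $(1,1,2)$. A profile satisfies $\lambda\psi(\mu)/\psi(\lambda)\le\max\{\lambda,\mu\}$. Hence $y'(\mu)^\top s'(\lambda)\ge0$, and $y'(\mu)\in\K^*$.

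Take $Ax=(0,x_1,-x_2)$, $b=0$ and $c=(-1,0)$. Put $x'=(\mu/\psi,1)$, $\tau'=\psi$ and $\kappa'=\mu/\psi$. Then $Q(u')-v'=\bigl((0,-\mu),(-\mu,0,0),0\bigr)$, and Lemma~\ref{lem:compare} gives $\tau_\mu\asymp\psi(\mu)$.
\end{proof}

\subsection{Objective values}

Let $(\hat x,\hat y,\hat s)\coloneqq(x_\mu,y_\mu,s_\mu)/\tau_\mu$. Dividing \eqref{eq:path} by $\tau_\mu$ gives
\begin{gather}
P\hat x+A^\top\hat y+c=-\mu\hat x,\qquad A\hat x+\hat s-b=\mu\hat y,\label{eq:hat1}\\
\hat x^\top P\hat x+c^\top\hat x+b^\top\hat y=\mu-\mu/\tau_\mu^2.\label{eq:hat2}
\end{gather}
The objective values $p_\mu\coloneqq\frac12\hat x^\top P\hat x+c^\top\hat x$ and $d_\mu\coloneqq-\frac12\hat x^\top P\hat x-b^\top\hat y$ therefore satisfy $d_\mu-p_\mu=\mu/\tau_\mu^2-\mu$.

\begin{proposition}[Value recovery]\label{prop:values}
If $\mathcal P$ and $\mathcal D$ are empty, then the residuals in \eqref{eq:hat1} tend to zero, $\liminf p_\mu\ge d^\star$, and $\limsup d_\mu\le p^\star$. If also $p^\star=d^\star$, then $p_\mu$ and $d_\mu$ converge to this value.
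\end{proposition}

\begin{proof}
Theorem~\ref{thm:cso} gives $\kappa_\mu\to0$, and $\mu\|(\hat x,\hat y)\|\le R\kappa_\mu$. For $(x,s)$ feasible in \eqref{eq:primal} and $(\xi,y)$ feasible in \eqref{eq:dual}, convexity and \eqref{eq:hat1} give
\begin{align*}
\tfrac12x^\top Px+c^\top x&\ge-\tfrac12\hat x^\top P\hat x+(P\hat x+c)^\top x=d_\mu+\hat y^\top s-\mu\hat x^\top x,\\
p_\mu&\ge-\tfrac12\xi^\top P\xi+(P\xi+c)^\top\hat x=-\tfrac12\xi^\top P\xi-b^\top y+y^\top\hat s-\mu y^\top\hat y.
\end{align*}
Drop the nonnegative terms $\hat y^\top s$ and $y^\top\hat s$, and let $\mu\downarrow0$. The last claim follows from $d_\mu\ge p_\mu-\mu$.
\end{proof}

\subsection{Failure of convergence}

In the generality of Theorem~\ref{thm:cso}, limit points cannot be replaced by limits.

\begin{proposition}[A nonconvergent path]\label{prop:diverge}
There are a barrier for $\R^3_{\ge0}$ and a linear program with a KKT point for which $u_\mu$ has no limit.
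\end{proposition}

Appendix~\ref{app:general} contains the construction.

\section{Limiting behavior for hyperbolic cones}\label{sec:hyp}

By Theorem~\ref{thm:orders}, an irregular program over a general cone can have $\tau_\mu$ or $\kappa_\mu$ tend to zero arbitrarily slowly. We now show that this cannot happen for a class of cones that includes the symmetric ones.

\begin{definition}\label{def:type}
The cone $\K$ has \emph{hyperbolic type of degree $r$} if its proper factor is $\K_1\times\K_2$, where $\K_1^*$ and $\K_2$ are the hyperbolicity cones of polynomials $h_1$ and $h_2$ whose degrees sum to $r$. One factor may be absent. The \emph{standard barrier} is $f=f_1+f_2$ with $f_1^*=-\log h_1$ and $f_2=-\log h_2$. It has $\nu=r$.
\end{definition}

This class is closed under products. It contains every symmetric cone, with $r$ equal to the rank, as well as the proper spectrahedral cones and their duals, such as cones of sums of squares.

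\subsection{The possible exponents}

For a finite set $E\subset[0,1]$, let $\Mid(E)\coloneqq\{(a+a')/2:a,a'\in E,\ a\ne a'\}$.

\begin{definition}\label{def:admissible}
A pair $(E,\alpha)$, with $E\subset[0,1]$ finite and nonempty and $\alpha\in[0,1]$, is \emph{admissible} if
\begin{enumerate}
\item $E\subset\Mid(E)\cup\{0,\tfrac12,1,\alpha,1-\alpha\}$, and
\item either $\alpha\in\{0,\tfrac12,1\}$, or at least one of $\alpha$ and $1-\alpha$ lies in $\Mid(E)$.
\end{enumerate}
Let $\mathcal A_r$ be the set of all $\alpha$ that belong to an admissible pair with $|E|\le r$.
\end{definition}

\begin{proposition}[The set of exponents]\label{prop:set}
If $(E,\alpha)$ is admissible and $|E|\le r$, then $E\cup\{\alpha\}\subset\frac1q\mathbb Z$ for a positive integer $q\le2^r$. For $r\ge2$, the set $\mathcal A_r$ contains $2^{-r}$, $1-2^{-r}$, and every fraction in $[0,1]$ with denominator at most $2^{r-2}$.
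\end{proposition}

For example, $\mathcal A_2=\{0,\frac14,\frac13,\frac12,\frac23,\frac34,1\}$, where the thirds come from $E=\{0,\frac23\}$. The following is our main result.

\begin{theorem}[Classification of exponents]\label{thm:exponents}
\leavevmode
\begin{enumerate}
\item For every QCP over a cone of hyperbolic type of degree $r$, there is $\alpha\in\mathcal A_r$ such that, for every barrier,
\[
\tau_\mu\asymp\mu^\alpha,\qquad\kappa_\mu\asymp\mu^{1-\alpha}.
\]
\item A KKT point exists if and only if $\alpha=0$, and a strong infeasibility certificate exists if and only if $\alpha=1$. Every irregular program has
\[
2^{-r}\le\alpha\le1-2^{-r}.
\]
\item For $r\ge2$, every $\alpha\in\mathcal A_r$ is the exponent of a QCP over $\K=\mathbb S^r_+$. In particular, both bounds in \textit{(ii)} are attained.
\end{enumerate}
\end{theorem}

\subsection{Convergence}

For the standard barrier, the same admissible pair controls the whole path.

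\begin{theorem}[Convergence of the path]\label{thm:analytic}
Let $\K$ have hyperbolic type of degree $r$, with the standard barrier. For all data there is a positive integer $q\le2^r$ such that $(u_\mu,v_\mu)$ is a convergent power series in $\mu^{1/q}$ near zero. Hence the path has a limit $(u_0,v_0)$, and
\[
\|(u_\mu,v_\mu)-(u_0,v_0)\|=O\bigl(\mu^{2^{-r}}\bigr).
\]
For each $r\ge2$, neither the bound on $q$ nor this rate can be improved.
\end{theorem}

Proposition~\ref{prop:set} and both theorems are proved in Appendix~\ref{app:hyp}. The set $E$ consists of at most $r$ exponents from the Puiseux expansion of the path. Hyperbolicity fixes the sign of the product $y_{[w]}^\top s_{[1-w]}$ unless $w\in\Mid(E)$. The equations \eqref{eq:hat1} and \eqref{eq:hat2} then force conditions \textit{(i)} and \textit{(ii)} of Definition~\ref{def:admissible}.

\subsection{Consequences for irregular programs}

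\begin{corollary}[Solutions, values and certificates]\label{cor:irregular}
Consider a QCP with exponent $\alpha$ over a cone of hyperbolic type of degree $r$, with the standard barrier.
\begin{enumerate}
\item Let $N(\varepsilon)$ be the infimum of $\|(x,y,1)\|$ over the KKT points of all programs with $\|\Delta\|\le\varepsilon$. If the program is irregular, then $N(\varepsilon)\asymp\varepsilon^{-\alpha/(1-\alpha)}$ as $\varepsilon\downarrow0$. The ratio $\alpha/(1-\alpha)$ lies between $1/(2^r-1)$ and $2^r-1$, and both values occur for $r\ge2$.
\item If $\alpha>\frac12$, then \eqref{eq:primal} or \eqref{eq:dual} is infeasible. If $p^\star=d^\star$ is finite, then $\alpha<\frac12$ and $|p_\mu-p^\star|+|d_\mu-p^\star|=O(\mu^{2^{-r}})$, whether or not the value is attained.
\item Suppose that $P=0$, $c=0$, and \eqref{eq:primal} is infeasible. Then the finitely many nonzero coefficients $\hat y_{[a]}$ with $a\le1-2\alpha$ certify this. They satisfy
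\[
A^\top\hat y_{[a]}=0,\qquad b^\top\hat y_{[a]}=0\ \ (a<1-2\alpha),\qquad b^\top\hat y_{[1-2\alpha]}<0,
\]
and for each $s\in\K$ the first nonzero product $s^\top\hat y_{[a]}$, if any, is positive.
\end{enumerate}
\end{corollary}

\begin{proof}
\textit{(i)} Theorems~\ref{thm:twosided} and~\ref{thm:exponents} give $C_1\mu^{-\alpha}\le\omega(\mu)<C_2\mu^{-\alpha}$ for small $\mu$, with $C_1,C_2>0$. By \eqref{eq:omega}, $N(C_2\mu^{1-\alpha})\le C_2\mu^{-\alpha}$ and $N(\frac12C_1\mu^{1-\alpha})\ge\frac12C_1\mu^{-\alpha}$.

\textit{(ii)} If both programs are feasible, then $\mathcal P$ and $\mathcal D$ are empty, and Proposition~\ref{prop:values} gives $\limsup\mu/\tau_\mu^2\le p^\star-d^\star<\infty$. Since $\mu/\tau_\mu^2\asymp\mu^{1-2\alpha}$, both claims about $\alpha$ follow. When $p^\star=d^\star$, the errors $p_\mu-p^\star$ and $d_\mu-p^\star$ tend to zero and have exponents in $\frac1q\mathbb Z$.

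\textit{(iii)} Here $\alpha>0$. We have $A^\top\hat y=O(\mu^{1-\alpha})$ by \eqref{eq:hat1}, and $-b^\top\hat y$ is positive of order $1-2\alpha<1-\alpha$ by \eqref{eq:hat2}. This gives the displayed relations. The last property holds because $s^\top\hat y\ge0$ for all $\mu$. Every vector $s=b-Ax$ violates it, so the coefficients prove infeasibility.
\end{proof}

\section{Conclusion}

The canonical path remains informative when the embedding has no solution with $\tau+\kappa>0$. The order of $\tau_\mu$ is an invariant of the program. Over general cones it can be any profile, while over cones of hyperbolic type of degree $r\ge2$ the possible orders are exactly $\mu^\alpha$ with $\alpha\in\mathcal A_r$. For the standard barriers the path always converges, with worst-case rate $\mu^{2^{-r}}$.

Our results concern the exact path, and the asymptotic constants depend on the data. We have not analyzed the predictor--corrector method of \cite{CSO}. Exponential and power cones are covered by Section~\ref{sec:general}, but we have not determined which profiles they admit.

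\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:general}}\label{app:general}

\begin{proof}[Proof of Proposition~\ref{prop:diverge}]
For small $\varepsilon>0$, let
\[
f^*(y)=-2\sum_{i=1}^3\log y_i+2\varepsilon\varphi(y),\qquad
\varphi(y)=\sin\Bigl(\log\frac{y_1}{y_2}\Bigr)\sin\Bigl(\log\frac{y_3}{y_2}\Bigr).
\]
Given a direction $\xi$, put $t=\|(\xi_i/y_i)_i\|$. The second and third derivatives of $\varphi$ along $\xi$ are at most $Ct^2$ and $Ct^3$ in absolute value, for an absolute constant $C$. So the second derivative of $f^*$ is at least $2(1-C\varepsilon)t^2$, and the third is at most $2(2+C\varepsilon)t^3$ in absolute value. Since $2<2^{3/2}$, the function $f^*$ is self-concordant for small $\varepsilon$. As $\varphi$ is bounded and homogeneous of degree zero, $f^*$ and its conjugate $f$ are barriers with $\nu=6$.

Take $P=0$, $A=0$, $c=0$ and $b=(0,0,1)$. Then $(0,0,b)$ is a KKT point, so $\tau_\mu\ge1/R$. Along the path, $s=b\tau+\mu y$ and $s_iy_i=2\mu(1-\varepsilon y_i\partial_i\varphi)$. Hence $y_3\to0$, while $|y_i^2-2|\le4\varepsilon$ for $i=1,2$, and
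\[
y_1^2=2-2\varepsilon\cos\Bigl(\log\frac{y_1}{y_2}\Bigr)\sin\Bigl(\log\frac{y_3}{y_2}\Bigr).
\]
For small $\varepsilon$ the cosine is at least $\frac12$. The argument of the sine tends continuously to $-\infty$. Thus each of $y_1^2\le2-\varepsilon$ and $y_1^2\ge2+\varepsilon$ holds for arbitrarily small $\mu$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:hyp}}\label{app:hyp}

\begin{proof}[Proof of Proposition~\ref{prop:set}]
If $\alpha\in\{0,\frac12,1\}$, put $\beta=\alpha$. Otherwise choose $\beta\in\{\alpha,1-\alpha\}\cap\Mid(E)$.

Suppose first that $E$ contains neither $0$ nor $1$. Its least and greatest elements are not in $\Mid(E)$, so they belong to $\{\alpha,\frac12,1-\alpha\}$. Then neither $\alpha$ nor $1-\alpha$ is in $\Mid(E)$. Hence $\alpha\in\{0,\frac12,1\}$ and $E=\{\frac12\}$, and $q=2$ works.

In the remaining case, $T_0=(E\cup\{\beta\})\cap(0,1)$ has at most $r$ elements. Put $\gamma=1-\beta$. Let $T=T_0\setminus\{\gamma\}$ if $\alpha\notin\{0,\frac12,1\}$, and $T=T_0$ otherwise. Each $w\in T$ satisfies $2w=w^-+w^+$ for some $w^-<w^+$ in $T_0\cup\{0,1\}$.

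Consider the random walk that moves from $w\in T$ to $w^-$ or $w^+$ with equal probability, and stops on leaving $T$. It stops almost surely, because repeated upward moves leave $T$. Its transition matrix $M$ on $T$ therefore has spectral radius less than one. The matrix $L=2(I-M)$ is integral, and
\[
0<\det L=2^{|T|}\exp\Bigl(-\sum_{j\ge1}\frac{\operatorname{tr}M^j}{j}\Bigr)\le2^{|T|}.
\]
Let $\mathbf w=(w)_{w\in T}$. If $T=T_0$, then $L\mathbf w$ is integral, and $q=\det L$ works by Cramer's rule (with $q=1$ if $T$ is empty).

If $T\ne T_0$, then $|T|\le r-1$. Let $\mathbf n$ be the indicator vector of the states with a move to $\gamma$. Then $L\mathbf w-\gamma\mathbf n$ is integral and $e_\beta^\top\mathbf w+\gamma=1$. This integer system in $(\mathbf w,\gamma)$ has determinant $q=(1+e_\beta^\top L^{-1}\mathbf n)\det L$. Here $e_\beta^\top L^{-1}\mathbf n$ is the probability that the walk from $\beta$ stops at $\gamma$. So $0<q\le2^r$, and Cramer's rule applies again.

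For the second claim, the set $E=\{0,2^{-1},\dots,2^{-(r-1)}\}$ is admissible with $\alpha=2^{-r}$ and with $\alpha=1-2^{-r}$. Clearly $0,1\in\mathcal A_r$. Now let $\alpha=j/q\in(0,1)$ with $q\le2^{r-2}$. Give the three points $1,0,\alpha$ the weights $j$, $q-j$, $2^{r-2}-q$. Their weighted mean is $\alpha$.

Repeat the following step $r-2$ times. The total weight is even, so either no weight is odd or exactly two are, say $k\le k'$. In the latter case, replace the point of weight $k$ by the midpoint of the two points, with weight $2k$, and reduce $k'$ to $k'-k$. Then halve all weights. Each step preserves the mean, and the final total weight is one, so all weight ends at $\alpha$. The last step that averaged two distinct points must therefore have produced $\alpha$. Let $E$ consist of $0$, $1$ and all the midpoints of distinct points that were produced. Then $|E|\le r$, $\alpha\in E$, and $E\setminus\{0,1\}\subset\Mid(E)$, so $(E,\alpha)$ is admissible.
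\end{proof}

The two theorems rest on the next two lemmas. The first is a statement about polynomials.

\begin{lemma}[A dominant monomial]\label{lem:newton}
Let $\Omega\subset\R$ be finite, and let $H(t)=\sum_\ell c_\ell t^\ell$ be hyperbolic on $\R^\Omega$ in the direction $\mathbf 1$, with open cone $\Lambda_H$. Suppose that $\sum_ww\ell_w$ has the same value for all exponent vectors $\ell$ of $H$. Then $H$ has an exponent vector $k$, with support $E=\{w:k_w>0\}$, such that:
\begin{enumerate}
\item the set $U=\{t\in\R^\Omega_{>0}:\sum_{\ell\ne k}|c_\ell|t^{\ell-k}<|c_k|\}$ is nonempty and contained in $\Lambda_H$;
\item $\ell_w\le k_w$ for every exponent vector $\ell$ and every $w\notin\Mid(E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{(i)} By hypothesis, $H$ does not vanish on the curve $(\rho^w)_{w\in\Omega}$, $\rho>0$. This curve passes through $\mathbf 1$, so it lies in $\Lambda_H$.

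Let $\theta$ be a small generic perturbation of $(w^2)_{w\in\Omega}$. Then $\theta^\top\ell$ has a unique maximizer $k$ among the exponent vectors. Also, for each $a\in\Omega$ there is an affine function $l_a$ with $l_a(a)=\theta_a$ and $l_a(w)<\theta_w$ for $w\ne a$. The vector with coordinates $\sum_a\rho^{l_a(w)}$ is a positive combination of points of the curve, so it lies in $\Lambda_H$. Its coordinates are $\rho^{\theta_w}(1+o(1))$ as $\rho\to\infty$, so it lies in $U$ for large $\rho$. The set $U$ is convex in logarithmic coordinates, hence connected, and $H\ne0$ on $U$. Therefore $U\subset\Lambda_H$.

\textit{(ii)} The vector $k$ is a vertex of the Newton polytope of $H$. Take an edge leaving $k$, with primitive integer direction $\delta$, and choose $\vartheta$ so that $\vartheta^\top\ell$ is maximized exactly on this edge. Write $t_\rho=(\rho^{\vartheta_w}t_w)_w$. As $\rho\to\infty$,
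\[
\rho^{-\vartheta^\top k}H(t_\rho)\longrightarrow t^k\varphi(t^\delta)
\]
coefficientwise, where $\varphi$ is a nonconstant univariate polynomial with $\varphi(0)=c_k\ne0$.

There is $\varepsilon>0$ such that every $t>0$ with $t^\delta<\varepsilon$ has $t_\rho\in U$ for large $\rho$, locally uniformly in $t$. Also, $H$ has no complex zero with imaginary part in $\Lambda_H$. By Hurwitz's theorem, the nonzero limit polynomial has no zero in the open set
\[
\mathcal T=\{t\in\mathbb C^\Omega:\operatorname{Im}t>0,\ (\operatorname{Im}t)^\delta<\varepsilon\}.
\]
Let $\zeta\ne0$ be a root of $\varphi$, so that $t^\delta\ne\zeta$ on $\mathcal T$. Since $\sum_a\delta_a=0$, we can fix $w$ with $\delta_w>0$.

Suppose that $\sum_{a\ne w}|\delta_a|\ge3$. Put $t_w=|\zeta|^{1/\delta_w}e^{\mathrm i\phi_w}$, and $t_a=e^{\mathrm i\phi_a}$ with $\phi_a\in[\pi/6,5\pi/6]$ for $a\ne w$. If $\phi_w>0$ is small, all these points lie in $\mathcal T$. The sum $\sum_{a\ne w}\delta_a\phi_a$ covers a closed interval of length at least $2\pi$, so one of the points has $t^\delta=\zeta$. This contradiction shows that $\sum_{a\ne w}|\delta_a|\le2$.

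Because $\sum_a\delta_a=\sum_aa\delta_a=0$, the vector $\delta$ has at least three nonzero entries. So there are exactly two besides $\delta_w$, each is $\pm1$, and their sum is $-\delta_w<0$. It follows that
\[
\delta=2e_w-e_a-e_{a'},\qquad a\ne a',\qquad w=(a+a')/2.
\]
Exponent vectors are nonnegative, so $a,a'\in E$. Thus an edge direction at $k$ is positive only at a coordinate in $\Mid(E)$. Every $\ell-k$ is a nonnegative combination of these directions, which proves \textit{(ii)}.
\end{proof}

Now let $\K$ have hyperbolic type of degree $r$, with the standard barrier. The graph of the path is defined by polynomial equations and by membership in open hyperbolicity cones, so it is semialgebraic. By Theorem~\ref{thm:cso}, the coordinates of the path are therefore Puiseux series with nonnegative exponents. We write $y=y(\mu)$ for $y_\mu$, and similarly for the other variables. Set
\[
g_w\coloneqq y_{[w]}^\top s_{[1-w]}.
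\]

\begin{lemma}[Coefficients of the path]\label{lem:coeff}
There is a set $E\subset[0,1]$ with $1\le|E|\le r$ such that:
\begin{enumerate}
\item $y_{[a]}^\top s_{[a']}=0$ whenever $a+a'<1$;
\item $g_w\ge0$ for $w\notin\Mid(E)$, and $g_w>0$ for $w\in E\setminus\Mid(E)$;
\item if $\Gamma=\frac1q\mathbb Z$ contains $E$, then $(y^\circ)^\top s^\circ\le0$ for all small $\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply \eqref{eq:compare} with $(u',v')=(u_{\mu'},v_{\mu'})$. On each factor of $\K$ separately, this gives
\begin{equation}\label{eq:cross}
0\le y(\mu)^\top s(\mu')\le R^2(\mu+\mu').
\end{equation}
We prove the lemma for the factor $\K_1$, with $r$ the degree of $h=h_1$. We use only \eqref{eq:cross}, the fact that $y$ and $s$ are bounded Puiseux series, and the relation $s=-\mu\nabla F(y)$ with $F=-\log h$. The same proof then applies to $\K_2$, after exchanging $y$ with $s$ and $w$ with $1-w$. The union of the two sets $E$ works for $\K$, because all inner products in the statement add over the factors and vanish on the equality rows.

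For \textit{(i)}, fix $\rho>0$. Since $y(\rho\mu)^\top s(\mu)=O(\mu)$, we have $\sum_{a+a'=j}\rho^ay_{[a]}^\top s_{[a']}=0$ for each $j<1$. As $\rho$ is arbitrary, each term vanishes. The rest of the proof has four steps.

\emph{Step 1: subseries.} Write $\|\cdot\|_\mu$ for $\|\cdot\|_{y(\mu)}$. By \eqref{eq:eigs} and \eqref{eq:cross}, the eigenvalues of $y(\mu)$ relative to $y(\mu')$ are positive and sum to at most $R^2(1+\mu/\mu')$. So by \eqref{eq:normorder}, for fixed $\rho>0$ the norms $\|\cdot\|_\mu$ and $\|\cdot\|_{\rho\mu}$ are equivalent uniformly in $\mu$. The same then holds for their dual norms. Moreover, for some $C$ and all small $\mu$,
\begin{equation}\label{eq:normbounds}
C^{-1}\|\xi\|\le\|\xi\|_\mu\le C\|\xi\|/\mu .
\end{equation}
The lower bound follows from \eqref{eq:normorder}, because $y(\mu)$ is bounded. The upper bound holds because $\|\xi\|_\mu\le s(\mu)^\top\xi/\mu$ for $\xi\in\bar\Lambda$, and $\bar\Lambda$ contains a basis.

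We claim that if a Puiseux series satisfies $\|\xi(\mu)\|_\mu=O(\mu^j)$, then so does each of its subseries, and that the same is true for the dual norm. By \eqref{eq:normbounds}, any subseries with exponents at least $j+1$ satisfies the bound. So we may assume that $\xi$ has finitely many terms, say $J$. Equivalence of the norms gives $\|\xi(2^{-i}\mu)\|_\mu=O(\mu^j)$ for $i=0,\dots,J-1$. By inverting a Vandermonde matrix, we can write each term $\mu^a\xi_{[a]}$ as a fixed linear combination of these $J$ vectors. This proves the claim, and the argument for the dual norm is identical.

\emph{Step 2: a limiting polynomial.} Since $\|y(\mu)\|_\mu=\sqrt r$, each $\|\mu^wy_{[w]}\|_\mu^2$ is a bounded Puiseux series and so has a limit. Let $\Omega$ be the set of $w$ for which this limit is positive. By \eqref{eq:normbounds}, $\Omega$ is a finite subset of $[0,1]$, and every subseries of $y$ with no exponent in $\Omega$ tends to zero in $\|\cdot\|_\mu$. Define
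\[
H_\mu(t)\coloneqq h\Bigl(\sum_{w\in\Omega}t_w\mu^wy_{[w]}\Bigr)\Big/h(y(\mu)).
\]
By \eqref{eq:eigs}, these polynomials are uniformly bounded on bounded sets, and $H_\mu(\mathbf 1)\to1$. The coefficient of $t^\ell$ is a constant multiple of $\mu^{\sum_ww\ell_w}/h(y(\mu))$. Hence $H_\mu$ converges to a polynomial $H$, and in every monomial of $H$ the weight $\sum_ww\ell_w$ equals the order of $h(y(\mu))$.

For small $\mu$ the point $\sum_{w\in\Omega}\mu^wy_{[w]}$ lies in $\Lambda$, so $H_\mu$ is hyperbolic in the direction $\mathbf 1$. By continuity of roots, so is $H$. Put $\Phi=-\log H$. By \eqref{eq:sc} and \textit{(i)},
\begin{equation}\label{eq:Phi}
-\partial_w\Phi(\mathbf 1)=\lim_{\mu\downarrow0}\mu^{w-1}y_{[w]}^\top s(\mu)=g_w,\qquad
t^\top\nabla^2\Phi(\mathbf 1)t=\lim_{\mu\downarrow0}\Bigl\|\sum_{w\in\Omega} t_w\mu^wy_{[w]}\Bigr\|_\mu^2 .
\end{equation}
For $w\notin\Omega$ we have $g_w=0$, because $|\mu^{w-1}y_{[w]}^\top s(\mu)|\le\sqrt r\,\|\mu^wy_{[w]}\|_\mu$. Take $k$, $E$ and $U$ from Lemma~\ref{lem:newton}. Since $H$ has degree $r$, we have $1\le|E|\le r$.

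\emph{Step 3: proof of (ii).} Let $w\in\Omega\setminus\Mid(E)$. By Lemma~\ref{lem:newton}\textit{(ii)}, increasing $t_w$ does not leave $U$. Hence $e_w\in\bar\Lambda_H$. The eigenvalues of $e_w$ relative to $\mathbf 1$ are thus nonnegative. By \eqref{eq:Phi}, their sum is $g_w$ and the sum of their squares is positive. So $g_w>0$. This proves \textit{(ii)}, since $E\subset\Omega$ and $g_w=0$ outside $\Omega$.

\emph{Step 4: proof of (iii).} Let $G=\sum_{w\notin\Gamma}g_w$. By \textit{(i)}, $(y^\circ)^\top s^\circ=G\mu+o(\mu)$. So we may assume that $G\ge0$, and also that $y^\circ$ is not identically zero.

Let $\Sigma$ change the sign of every coordinate $t_w$ with $w\notin\Gamma$. By Lemma~\ref{lem:newton}\textit{(ii)}, each monomial of $H$ involves only indices in $E\cup\Mid(E)\subset\frac12\Gamma$. Its weight is $\sum_wwk_w\in\Gamma$, so its total degree in the coordinates outside $\Gamma$ is even. Hence $H(\Sigma t)=H(t)$.

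Start at a point of $U$ and decrease its coordinates outside $\Gamma$ to zero. Since $k_w=0$ for these coordinates, the monomial $c_kt^k$ stays dominant, and $H$ does not vanish along the way. So $\Lambda_H$ contains a fixed point of $\Sigma$, and therefore $\Sigma\Lambda_H=\Lambda_H$.

The function $\Phi$ is thus convex on the segment from $\mathbf 1$ to $\Sigma\mathbf 1$. It has equal values at the two ends, and its initial slope is $2G\ge0$. It must be constant on the segment. The second formula in \eqref{eq:Phi} now gives $\|y^\circ\|_\mu\to0$, so $\|y^\circ\|_\mu\asymp\mu^j$ for some $j>0$.

By \eqref{eq:sc}, $y^\Gamma\in\Lambda$ for small $\mu$, and the remainder
\[
\xi\coloneqq\nabla F(y)-\nabla F(y^\Gamma)-\nabla^2F(y^\Gamma)y^\circ
\]
has dual norm $O(\mu^{2j})$. By Step~1, so does $\xi^\circ$. The derivatives of $F$ are rational, so $\nabla F(y^\Gamma)$ and $\nabla^2F(y^\Gamma)$ have all their exponents in $\Gamma$. Taking the terms outside $\Gamma$ gives $-s^\circ/\mu=\nabla^2F(y^\Gamma)y^\circ+\xi^\circ$. Consequently
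\[
-(y^\circ)^\top s^\circ/\mu=(1+o(1))\|y^\circ\|_\mu^2+O(\mu^{3j}),
\]
which is positive for small $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponents}]
\textit{(i)} By Theorem~\ref{thm:twosided}, it suffices to treat the standard barrier. Let $\alpha$ be the order of $\tau$, and write $1/\tau=\eta\mu^{-\alpha}(1+o(1))$ with $\eta>0$. Since $\tau$ and $\mu/\tau$ are bounded, $\alpha\in[0,1]$. We show that $(E,\alpha)$ is admissible, where $E$ comes from Lemma~\ref{lem:coeff}.

Put $\chi=1-2\alpha$. Expanding $\hat y=y/\tau$ and $\hat s=s/\tau$ and using Lemma~\ref{lem:coeff}\textit{(i)} gives
\begin{equation}\label{eq:shift}
\hat y_{[i]}^\top\hat s_{[j]}=0\quad(i+j<\chi),\qquad
\hat y_{[w-\alpha]}^\top\hat s_{[1-w-\alpha]}=\eta^2g_w.
\end{equation}
The right-hand sides in \eqref{eq:hat1} have order at least $1-\alpha$. Comparing coefficients there shows that, for $i,j<1-\alpha$,
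\begin{equation}\label{eq:bilinear}
\hat y_{[i]}^\top\hat s_{[j]}=\hat x_{[i]}^\top P\hat x_{[j]}+1_{\{i=0\}}\,c^\top\hat x_{[j]}+1_{\{j=0\}}\,b^\top\hat y_{[i]}.
\end{equation}
Taking $i=j$ and using \eqref{eq:shift} and $P\succeq0$, we obtain
\begin{equation}\label{eq:Pzero}
P\hat x_{[i]}=0\qquad\text{if } i\ne0\text{ and }i<\chi/2.
\end{equation}

Let $w\in(0,1)\setminus\{\alpha,\frac12,1-\alpha\}$. Then $i=w-\alpha$ and $j=1-w-\alpha$ are nonzero and less than $1-\alpha$, and one of them is less than $\chi/2$. So \eqref{eq:shift}--\eqref{eq:Pzero} give $g_w=0$. By Lemma~\ref{lem:coeff}\textit{(ii)}, such a $w$ can lie in $E$ only if it lies in $\Mid(E)$. This is the first condition of admissibility.

Now suppose that $\alpha\notin\{0,\frac12,1\}$. Then $\chi\ne0$, and both $0$ and $\chi$ are less than $1-\alpha$. Adding \eqref{eq:bilinear} for $(i,j)=(0,\chi)$ and $(i,j)=(\chi,0)$ gives
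\[
\eta^2(g_\alpha+g_{1-\alpha})=2\hat x_{[0]}^\top P\hat x_{[\chi]}+c^\top\hat x_{[\chi]}+b^\top\hat y_{[\chi]}.
\]
By \eqref{eq:Pzero}, the coefficient of $\mu^\chi$ in \eqref{eq:hat2} reads
\[
\hat x_{[\chi/2]}^\top P\hat x_{[\chi/2]}+2\hat x_{[0]}^\top P\hat x_{[\chi]}+c^\top\hat x_{[\chi]}+b^\top\hat y_{[\chi]}=-\eta^2.
\]
Hence $g_\alpha+g_{1-\alpha}\le-1$. By Lemma~\ref{lem:coeff}\textit{(ii)}, one of $\alpha$ and $1-\alpha$ lies in $\Mid(E)$. This is the second condition.

\textit{(ii)} The two equivalences follow from Theorem~\ref{thm:cso}. The bounds on $\alpha$ follow from Proposition~\ref{prop:set}.

\textit{(iii)} Take $P=0$, $A=0$ and $c=0$. Then $b=0$ gives $\alpha=0$, and $b=-I$ gives $\alpha=1$.

For $0<\alpha<1$, take an admissible pair $(E,\alpha)$ with $|E|\le r$, using $E=\{0,1\}$ if $\alpha=\frac12$. Choose $\beta\in\{\alpha,1-\alpha\}\cap\Mid(E)$, and put
\[
Z=\{0,\tfrac12,1,1-\beta\}\setminus\{\beta\},\qquad T=(E\cup\{\beta\})\setminus Z.
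\]
Each $w\in T$ is the midpoint of two points $w^-<w^+$ of $E$. Start a random walk at $\beta$ that moves from $w$ to $w^-$ or $w^+$ with equal probability until it reaches $Z$. Let $n_w<\infty$ be its expected number of departures from $w$. Define the positive semidefinite matrix
\[
S=\tfrac12\sum_{w\in T}n_w\,(e_{w^+}-e_{w^-})(e_{w^+}-e_{w^-})^\top.
\]
Its rows and columns are indexed by $E$. We pad all such matrices with zeros to size $r\times r$.

Let $S_w$ keep the entries $S_{aa'}$ with $(a+a')/2=w$ and be zero elsewhere. Let $\pi_w$ be the sum of its entries. Then $\pi_w$ is the expected number of arrivals at $w$ minus the expected number of departures. So $\pi_\beta=-1$, the numbers $(\pi_w)_{w\in Z}$ are the stopping probabilities, and all other $\pi_w$ vanish. The walk is a bounded martingale, so its stopping point has mean $\beta$. Since $\beta$ is not in the convex hull of $Z\setminus\{0,1\}$, we have $\pi_0+\pi_1>0$.

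The program has one variable $x_w$ for each $w\in(E\cup\Mid(E)\cup\{1\})\setminus\{0,1-\alpha\}$. Its data are
\[
Ax=-\sum_wx_wS_w,\qquad b=S_{1-\alpha},\qquad c_w=1_{\{w=\alpha\}}\pi_w,\qquad
P=\operatorname{diag}\bigl(1_{\{w=1/2\}}\pi_w\bigr).
\]
If $\alpha=\frac12$, there is no variable $x_{1/2}$, so $P=0$ and $c=0$. Otherwise $\pi_{1/2}\ge0$. In both cases $P\succeq0$. For $\mu\le1$, set
\[
x'_w=\mu^{1-w},\quad y'=\bigl(\mu^{(a+a')/2}\bigr)_{a,a'\in E},\quad \tau'=\mu^\alpha,\quad
s'=\sum_w\mu^{1-w}S_w,\quad \kappa'=(\pi_0+\pi_1)\mu^{1-\alpha},
\]
where the last sum runs over all $w\in E\cup\Mid(E)$. The matrix $y'$ is positive semidefinite of rank one. Also $s'=\mu D^{-1}SD^{-1}\succeq0$, where $D=\operatorname{diag}(\mu^{a/2})$.

We check the three blocks of $Q(u')$. Entry $w$ of the first block is $P_{ww}\mu^{1-w}-\pi_w\mu^w+c_w\mu^\alpha$. This is $-\pi_1\mu$ for $w=1$ and zero otherwise. The second block is $s'-\mu S_0$. The third is $-\mu^{1-\alpha}\sum_{0<w<1}\pi_w$, which equals $\kappa'$ because $\sum_w\pi_w=0$. Thus $u'=O(1)$, $Q(u')-v'=O(\mu)$ and $\tau'\kappa'\asymp\mu$. Lemma~\ref{lem:compare} gives $\tau_\mu\asymp\mu^\alpha$.
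\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Let $(E,\alpha)$ be the admissible pair found in the proof of Theorem~\ref{thm:exponents}\textit{(i)}. By Proposition~\ref{prop:set}, some $\Gamma=\frac1q\mathbb Z$ with $q\le2^r$ contains $E\cup\{\alpha\}$. We show that $u^\circ=0$. Take the terms outside $\Gamma$ in $Q(u)+\mu u=v$, and then the inner product with $u^\circ$. This gives
\begin{equation}\label{eq:offlattice}
(y^\circ)^\top s^\circ+\tau^\circ\kappa^\circ=\mu\|u^\circ\|^2+B,\qquad
B\coloneqq(x^\circ)^\top Px^\circ-\tau^\circ\bigl(x^\top Px/\tau\bigr)^\circ.
\end{equation}
Since $\alpha\in\Gamma$, we have $\tau^\circ=o(\tau)$. Expanding $\kappa=\mu/(\tau^\Gamma+\tau^\circ)$ gives $\kappa^\circ=-(1+o(1))\mu\tau^\circ/\tau^2$. Together with Lemma~\ref{lem:coeff}\textit{(iii)}, this shows that the left-hand side of \eqref{eq:offlattice} is nonpositive for small $\mu$.

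To estimate $B$, let $\xi=x^\Gamma/\tau^\Gamma$ and $\zeta=x^\circ-\tau^\circ\xi$. All exponents of $\xi$ lie in $\Gamma$, none of those of $\zeta$ do, and $x=\tau\xi+\zeta$. Hence
\[
\bigl(x^\top Px/\tau\bigr)^\circ=\tau^\circ\xi^\top P\xi+2\xi^\top P\zeta+\bigl(\zeta^\top P\zeta/\tau\bigr)^\circ.
\]
Substituting this and $x^\circ=\tau^\circ\xi+\zeta$ into $B$ gives
\[
B=\zeta^\top P\zeta-\tau^\circ\bigl(\zeta^\top P\zeta/\tau\bigr)^\circ=(1+o(1))\,\zeta^\top P\zeta\ge0.
\]
So \eqref{eq:offlattice} forces $u^\circ=0$. Then $v=Q(u)+\mu u$ also has all its exponents in $\Gamma$. Both series are bounded, so they are power series in $\mu^{1/q}$, and the rate follows.

For sharpness, Theorem~\ref{thm:exponents}\textit{(iii)} provides a program over $\mathbb S^r_+$ with $\tau_\mu\asymp\mu^{2^{-r}}$. For this program $q$ must be a multiple of $2^r$, and $\|u_\mu-u_0\|\ge\tau_\mu$.
\end{proof}

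\end{document}
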